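# Which Multi-Valued Logics Allow Hypotheses to Be Tested Efficiently? Dichotomies for Lattice, Consensus and Simple Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Loyer, Spyratos and Stamate, a server that integrates information may assume values for unreported facts, provided that its rules reproduce these values however the remaining gaps are filled. Over a bilattice, two evaluations of each rule decide this test. We ask in which other logics the test is feasible, when a hypothesis may assume any value of the logic.

Consider a logic with lattice conjunction and disjunction that is either finite, or lives on $[0,1]^d$ and has continuous connectives. We prove that either it is a subdirect product of interlaced bilattices with knowledge-monotone connectives, and a fixed number of evaluations decides the test, or the test is coNP-hard.

We also prove that the test is in P or coNP-complete for every finite simple logic, and for every finite logic that has a consensus connective and knowledge-monotone connectives. The latter class encodes all finite-domain constraint satisfaction problems. For finite logics in the three classes, the same borders govern the computation of supports and of the hypothesis founded semantics.

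## 1 Introduction

A server that combines reports from several sources often has to act before all reports have arrived. Loyer, Spyratos and Stamate [16] let it adopt a *hypothesis*, which assigns values to some of the missing facts. The hypothesis is *sound* if each assumed value is returned by the corresponding rule, whatever the other missing facts turn out to be. Their notions of support and of hypothesis founded semantics are obtained by repeating this test.

The test ranges over exponentially many ways of filling the gaps. It is feasible in [16] because the values form a bilattice. By Lemma 1 of that paper, it is enough to fill all gaps with the underdefined value $\mathcal U$, and then all gaps with the overdefined value $\mathcal O$. The choice of logic matters here.

**Example 1.** A judge has received no report about an alibi, and uses the rule
$$\text{adjourn}\leftarrow(\text{alibi}\vee\neg\,\text{alibi})\wedge c .$$
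Suppose that values are degrees in $[0,1]$, that $\neg x=1-x$, and that $c=\frac12$. The hypothesis $\text{adjourn}=\frac12$ is sound. To see this, the judge must relate the two occurrences of the unknown atom. Bounding each subformula separately only places the body in $[0,\frac12]$.

Suppose instead that values are pairs of belief and doubt, and that $c=(\frac12,\frac12)$. The body has value $(0,\frac12)$ at $\mathcal U=(0,0)$ and value $(\frac12,1)$ at $\mathcal O=(1,1)$. So no value can be assumed for adjourn alone. Two such evaluations settle every test in the second logic, while testing is coNP-hard in the first.

Are bilattices merely one convenient setting for hypotheses, or does efficient testing require them? We allow a hypothesis to assume any value of the logic, and obtain the following answers.

- **Lattice logics (Theorem 1).** Let the connectives include lattice operations $\wedge,\vee$. Let the logic be finite, or continuous on $[0,1]^d$. Then testing is coNP-hard unless the logic is a subdirect product of interlaced bilattices on which all connectives are knowledge-monotone. In that case a fixed number of evaluations suffices. The knowledge orderings and the values $\mathcal U,\mathcal O$ are constructed in the proof.
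- **Consensus logics (Theorem 2).** Let a finite logic have a consensus connective $\otimes$ and knowledge-monotone connectives, but possibly no overdefined value. Then testing is in P or coNP-complete, and one can decide which case of the classification applies. New tractable cases appear, and this statement contains the dichotomy theorem for constraint satisfaction.
- **Simple logics (Theorem 3).** Testing is in P or coNP-complete in every finite logic without nontrivial congruences.

Theorem 4 transfers the finite cases to supports and to the hypothesis founded semantics. We do not classify all finite logics.

For two values, the complexity of the test follows from Lewis's classification of satisfiability problems [15]. For more values, the closest work concerns equivalence of two expressions and solvability of an equation, notably that of Idziak and Krzaczkowski [13] on congruence modular varieties. Those problems have different borders from ours. Equivalence is coNP-hard over every nontrivial finite lattice [12], and solving an equation is NP-hard in Belnap's logic, where our test is easy.

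Exact reasoning about gaps is known to be hard in particular settings, such as ultimate approximations of two-valued programs [6] and ranges of real polynomials [9]. Theorem 1 shows that, in lattice logics, it is hard as soon as it differs from compositional reasoning on a single formula.

We borrow the construction of orderings from unary operations from tame congruence theory [11]. The expression of knowledge operations by truth operations is known from the structure theory of bilattices [1]. Section 4 uses the theorem of Bulatov [4] and Zhuk [17], cyclic operations [3], and a variant of the power set construction of Feder and Vardi [7].

Section 2 fixes the terminology. Section 3 treats lattice logics, and Section 4 treats the other two classes. Section 5 turns to the semantics, and Section 6 discusses the limits of the results.

## 2 Preliminaries

### 2.1 Multi-valued logics

A *logic* $L$ is a nonempty set $A$ of values with finitely many operations, called *connectives*. Formulas are built from atoms and values by the connectives. An operation is *definable* if some formula computes it.

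A *valuation* $J$ gives a value to every atom, and hence a value $J(B)$ to every formula $B$. It is *uniform* if it gives all atoms the same value $u$. We then write $B[u]$ for $J(B)$.

A *congruence* is an equivalence relation respected by all connectives. The logic is *simple* if its only congruences are equality and $A^2$. If a family of congruences intersects in equality, then $L$ is a *subdirect product* of the corresponding quotients, called its *factors*.

**Definition 1.** A *lattice logic* is a logic whose connectives include the operations $\wedge,\vee$ of a lattice $(A,\le)$, and which is of one of two kinds:

- *finite*: $A$ is finite;
- *real-valued*: $A=[0,1]^d$ with the coordinatewise ordering, and all connectives are continuous.

**Definition 2.** A *consensus logic* is a finite logic in which one connective $\otimes$ is the meet of an ordering $\le_k$, and all connectives are monotone for $\le_k$. Its least value is written $\mathcal U$.

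### 2.2 Bilattices

A *bilattice* has two bounded lattice orderings. The truth ordering has operations $\wedge,\vee$. The knowledge ordering $\le_k$ has operations $\otimes,\oplus$ and bounds $\mathcal U,\mathcal O$. The bilattice is *interlaced* if all four operations are monotone for both orderings. The two orderings may coincide.

A *bilattice logic* is a logic whose connectives include the truth operations of an interlaced bilattice and are all monotone for $\le_k$. Fitting's logics [8] are examples. In a bilattice logic,
$$B[\mathcal U]\le_k J(B)\le_k B[\mathcal O]\qquad\text{for all }B\text{ and }J. \tag{1}$$
This is the reason for Lemma 1 of [16].

### 2.3 Programs and hypotheses

An *interpretation* is a partial function from atoms to values. We write $B\equiv_I\alpha$ if $J(B)=\alpha$ for every valuation $J$ extending $I$. When $I$ is empty, we omit it.

A *program* $\langle F,R\rangle$ has a finite set $R$ of ground clauses $X\leftarrow B_X$ with distinct heads, and an interpretation $F$ of some atoms that are not heads. A *hypothesis* $H$ is an interpretation. It is *sound* if it is compatible with $F$ and $B_X\equiv_{F\cup H}H(X)$ for each head $X$ in its domain. The *support* of $H$ is its largest sound restriction.

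To compute the *hypothesis founded semantics*, start from $F_0=F$. Obtain $F_{n+1}$ by adding to $F_n$ the support of $H$ relative to the facts $F_n$, and all assignments $X\mapsto\alpha$ with $B_X\equiv_{F_n}\alpha$. The semantics is the limit of this sequence.

Known values can be substituted into a body, so all these notions rest on one problem.

**Definition 3.** $\mathrm{Test}_\alpha(L)$ asks whether a given formula $B$ satisfies $B\equiv\alpha$. In $\mathrm{Test}(L)$, the value $\alpha$ is part of the input.

For real-valued logics, our hardness statements concern formulas over a fixed finite set of values, treated as symbols.

In [16], $\mathcal U$ also marks the absence of a value, so it is never assumed. We keep the two roles apart, since a general logic has no distinguished value. Proposition 1 and Theorem 2 treat each $\alpha$ separately, and so apply under either convention.

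### 2.4 Constraint satisfaction

Let $\mathbb S$ be a finite set with finitely many relations. The problem $\mathrm{CSP}(\mathbb S)$ asks whether a conjunction of constraints formed with these relations has a solution. A *polymorphism* is an operation that, applied coordinatewise, preserves each relation. An operation $w$ of arity $p\ge2$ is *cyclic* if
$$w(x_1,\dots,x_p)=w(x_2,\dots,x_p,x_1).$$

We use two published facts; see also [2].

- **(C1)** If $\mathbb S$ has a cyclic polymorphism, then $\mathrm{CSP}(\mathbb S)$ is in P [4, 17].
- **(C2)** If $p>|\mathbb S|$ is prime and $\mathbb S$ has no cyclic polymorphism of arity $p$, then $\mathrm{CSP}(\mathbb S)$ is NP-complete [3, 5].

These are often stated for cores and idempotent operations. The forms above follow by composing with a retraction onto the core and with an automorphism of the core.

## 3 Hypothesis Testing in Lattice Logics

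In this section $L$ is a lattice logic. We put
$$\operatorname{med}(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x).$$
When two arguments are equal, this operation returns their common value.

### 3.1 Conflicts

The following notion isolates the difficulty in Example 1.

**Definition 4.** A *conflict at* a value $a$ consists of unary definable operations $f,g$ and values $u,v$ such that
$$f(x)\wedge g(x)\le a\ \text{ for all }x,\qquad f(u)\wedge g(v)\not\le a,$$
and such that $a$ and the ranges of $f,g$ lie in one distributive sublattice. The order dual of this configuration is also called a conflict at $a$.

A set of valuations of $n$ atoms is a *test set* if every formula in these atoms that has a single value on the set is constant.

**Lemma 1.** *If $L$ has a conflict at $a$, then $\mathrm{Test}_a(L)$ is coNP-hard, and every test set for $n$ atoms has $\Omega(2^n)$ members.*

*Proof.* By duality, assume that the conflict has the displayed form. Let $\varphi$ be a Boolean formula in conjunctive normal form. Replace each literal $x_i$ by $f(X_i)$ and each literal $\neg x_i$ by $g(X_i)$. Let $B$ be the disjunction of the result with $a$.

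Suppose that $\varphi$ has a satisfying assignment. Give $X_i$ the value $u$ if $x_i$ is true, and $v$ otherwise. Every clause then has value at least $f(u)\wedge g(v)$. Hence $B\not\equiv a$.

Suppose that $\varphi$ is unsatisfiable. By distributivity, its translation is a join of meets, each of which selects one literal from every clause. Every such selection contains a complementary pair. So every meet is at most $a$, and $B\equiv a$.

For the second claim, let $S\subseteq\{1,\dots,n\}$ and put
$$B_S=a\vee\Big(\bigwedge_{i\in S}f(X_i)\wedge\bigwedge_{i\notin S}g(X_i)\Big).$$
Since $B_S\not\equiv a$, a test set must contain a valuation with $J(B_S)>a$. For $S\ne S'$ we have $B_S\wedge B_{S'}\equiv a$. A family of values above $a$ whose pairwise meets equal $a$ has at most $|A|$ members in the finite case, and at most $d$ in the real-valued case. So one valuation serves only a bounded number of sets $S$. ∎

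### 3.2 Recovering knowledge orderings

We use certain upward closed subsets of $A$, called *cuts*.

- In a finite logic, each covering pair $a<b$ gives the cut $C=\{x: x\vee a\ge b\}$. The operation $\pi(x)=(x\vee a)\wedge b$ equals $b$ on $C$ and $a$ elsewhere.
- In a real-valued logic, the cuts are the sets $\{x:x_i\ge r\}$.

Cuts separate values:
$$x\not\le y\quad\Longrightarrow\quad\text{some cut contains }x\text{ and not }y. \tag{2}$$
In the finite case, take $a=y$ and a cover $b\le x\vee y$ of $a$. The real-valued case is immediate.

**Definition 5.** For a cut $C$, write $x\sqsubseteq_C y$ if $f(x)\in C$ implies $f(y)\in C$ for every unary definable $f$.

This is a preorder. Every connective is monotone for it, as one sees by changing one argument at a time and treating the others as constants.

**Lemma 2.** *If $L$ has no conflict, then each preorder $\sqsubseteq_C$ has a least and a greatest element. In the real-valued case both can be chosen among the corners $\{0,1\}^d$.*

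*Proof.* Let $\mathcal P$ be the family of sets $f^{-1}(C)$, for $f$ unary and definable. A value is greatest exactly when it lies in every nonempty member of $\mathcal P$. It is least exactly when it lies in no member other than $A$.

The family is closed under intersection and union. In the finite case use $\pi f\wedge\pi g$ and $\pi f\vee\pi g$. In the real-valued case use $f\wedge g$ and $f\vee g$.

*A greatest element.* Suppose that $f^{-1}(C)$ and $g^{-1}(C)$ are disjoint and contain $u$ and $v$ respectively. In the finite case, $\pi f,\pi g,u,v$ form a conflict at $a$. In the real-valued case, put
$$a=\sup_x\,(f(x)\wedge g(x)).$$
Compactness gives $a_i<r\le(f(u)\wedge g(v))_i$, which is again a conflict.

Thus the nonempty members of $\mathcal P$ are closed under finite intersection. They are finite or compact, so they have a common point $o$, which is greatest.

*A least element.* Suppose that $f^{-1}(C)$ and $g^{-1}(C)$ cover $A$ and omit $u$ and $v$ respectively. In the finite case, $\pi f,\pi g,u,v$ form a dual conflict at $b$. In the real-valued case there is a dual conflict at $\inf_x(f(x)\vee g(x))$, whose $i$-th coordinate is at least $r$.

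Thus the members other than $A$ are closed under finite union. This finishes the finite case.

In the real-valued case, take any $z$. Let $t$ be the corner with $t_j=1$ exactly when $z_j\ge o_j$. Each $z_j$ lies between $o_j$ and $t_j$, so
$$t=\operatorname{med}(t,z,t)\sqsubseteq_C\operatorname{med}(o,z,t)=z .$$
Hence a member of $\mathcal P$ containing all corners equals $A$. If no corner were least, each corner would lie in a member other than $A$. The union of these finitely many members would be a member other than $A$ containing all corners. So some corner $u$ is least.

Finally, repeat the median argument with $u$ in place of $o$. It places every value, and in particular $o$, below a corner. That corner is greatest. ∎

### 3.3 The classification

The *hull* of a formula is the smallest lattice interval containing all its values. *Interval evaluation* estimates the hull from the bottom up:

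- an atom receives $A$, and a value $a$ receives $\{a\}$;
- if $B_1,\dots,B_k$ receive $Z_1,\dots,Z_k$, then $\kappa(B_1,\dots,B_k)$ receives the smallest interval containing $\kappa(Z_1\times\dots\times Z_k)$.

Interval evaluation is *exact* if every formula receives its hull.

**Theorem 1.** *For a finite or real-valued lattice logic $L$, the following are equivalent.*

*(a) $L$ is a subdirect product of bilattice logics.*

*(b) Every formula that has a single value under all uniform valuations is constant.*

*(c) Interval evaluation is exact.*

*(d) $L$ has no conflict.*

*If they hold, then $\mathrm{Test}(L)$ is decided by $|A|$ evaluations in the finite case, and by $2^d$ evaluations in the real-valued case. If they fail, then $\mathrm{Test}(L)$ is coNP-hard and test sets have size $\Omega(2^n)$. For finite $L$, the conditions can be checked in time polynomial in the size of the truth tables.*

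*Proof.* (d)⇒(a). For a cut $C$, identify $x$ and $y$ when $x\sqsubseteq_C y\sqsubseteq_C x$. This is a congruence, and by (2) these congruences intersect in equality.

In each quotient, $\wedge$ and $\vee$ are the operations of a bounded lattice. The preorder induces an ordering $\le_k$ for which all connectives are monotone. By Lemma 2 it has bounds $\mathcal U,\mathcal O$. Put
$$x\otimes y=\operatorname{med}(x,y,\mathcal U),\qquad x\oplus y=\operatorname{med}(x,y,\mathcal O).$$
Then $x\otimes y\le_k\operatorname{med}(x,y,x)=x$, and likewise $x\otimes y\le_k y$. If $z\le_k x$ and $z\le_k y$, then $z=\operatorname{med}(z,z,\mathcal U)\le_k x\otimes y$. So $\otimes$ is the meet of $\le_k$, and dually $\oplus$ is its join.

Both operations are built from $\wedge,\vee$ and constants, so they are monotone for the truth ordering. The quotient is therefore a bilattice logic.

(a)⇒(b). Suppose $B[u]=\alpha$ for all $u$. In a given factor, $\mathcal U$ and $\mathcal O$ are images of values of $L$. By (1), every value of $B$ has the same image as $\alpha$. This holds in every factor, so $B\equiv\alpha$.

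(b)⇒(d) and (c)⇒(d). Given a conflict, up to duality, consider
$$a\vee(f(X)\wedge g(X))\qquad\text{and}\qquad a\vee(f(X)\wedge g(Y)).$$
The first formula is constant and the second is not. They agree under uniform valuations, so (b) fails. They receive the same interval, so (c) fails.

(d)⇒(c). The endpoints $l,h$ of the hull of a formula $B$ are a meet and a join of finitely many values of $B$. In the real-valued case this holds because each coordinate attains its extremes.

Let $C$ be a cut, and let $u$ and $o$ be least and greatest for $\sqsubseteq_C$. All values of $B$ lie below $B[o]$ in this preorder, and hence so do $l$ and $h$. For $z$ in the hull we get
$$z=(z\vee l)\wedge h\sqsubseteq_C(z\vee B[o])\wedge B[o]=B[o].$$
In the same way, $B[u]\sqsubseteq_C z$.

Now let $B=\kappa(B_1,\dots,B_k)$ have hull $[l,h]$. Let $y=\kappa(z_1,\dots,z_k)$, with each $z_j$ in the hull of $B_j$. Applying the last paragraph to each $B_j$ gives, for every cut,
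$$B[u]\sqsubseteq_C y\sqsubseteq_C B[o].$$

If $y\not\le h$, choose $C$ containing $y$ and not $h$. Then $B[o]\in C$, which contradicts $B[o]\le h$. If $l\not\le y$, choose $C$ containing $l$ and not $y$. Then $B[u]\in C$, hence $y\in C$, again a contradiction. So $y\in[l,h]$, and (c) follows by induction on formulas.

The bound $|A|$ comes from (b). The bound $2^d$ comes from the proof of (a)⇒(b), since Lemma 2 provides corners as preimages of $\mathcal U$ and $\mathcal O$. The lower bounds are Lemma 1.

Finally, the proof shows that the conditions hold exactly when every $\sqsubseteq_C$ has both bounds. To decide whether $x\sqsubseteq_C y$ in a finite logic, close $\{(x,y)\}\cup\{(a,a):a\in A\}$ under the connectives, and check that no pair lies in $C\times(A\setminus C)$. This takes polynomial time. ∎

Substituting $(X\vee l)\wedge h$ for an atom $X$ restricts it to $[l,h]$. So (c) says that compositional evaluation computes the ultimate approximation [6] of every program.

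Suppose that $L$ has a *negation*, that is, an order-reversing involution among its connectives. By Avron's representation theorem [1], each factor in (a) then consists of the pairs of belief and doubt over some bounded lattice. Thus, unless P = NP, efficient testing forces the kind of values used in [16] on every factor.

**Example 2.** In a factor, negation is an automorphism of $\le_k$, so it fixes both $\mathcal U$ and $\mathcal O$. On a chain it has at most one fixed point. Hence testing is coNP-hard in every lattice logic with negation on a nontrivial chain.

Belnap's logic with $\wedge,\vee,\neg$ is simple. The same observation shows that its only possible knowledge orderings are the usual one and its reverse. So adding any connective that is not knowledge-monotone makes testing coNP-complete.

**Example 3.** Subdirect products cannot be omitted from (a). Take the 18 nonconstant monotone Boolean functions of three variables, with pointwise $\wedge,\vee$ and with dualization as negation. For the unit vectors $e_1,e_2,e_3$, the maps
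$$f\mapsto\big(f(e_i),(\neg f)(e_i)\big)$$
are homomorphisms onto Belnap's logic, and together they separate values. So testing is easy.

Yet this is not a bilattice logic. In an interlaced bilattice, $\mathcal U$ and $\mathcal O$ are complements in the truth lattice. Here the only complementary pair is the pair of bounds, because the six middle points of the Boolean cube form a connected poset. Negation exchanges the bounds instead of fixing them.

There is also a dichotomy for each value separately.

**Proposition 1.** *Let $L$ be a finite lattice logic. If $L$ has a conflict at $\alpha$, then $\mathrm{Test}_\alpha(L)$ is coNP-complete. Otherwise, $B\equiv\alpha$ exactly when $B[u]=\alpha$ for all $u$.*

*Proof.* The first claim follows from Lemma 1. For the second, suppose $J(B)\not\le\alpha$. Choose a cut $C$ that contains $J(B)$ and is given by a covering pair $\alpha<b$. The construction of a greatest element $o$ in Lemma 2 uses only the absence of conflicts at $\alpha$. Hence $B[o]\in C$, and so $B[o]\neq\alpha$. The case $J(B)\not\ge\alpha$ is dual. ∎

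For instance, in Kleene's three-valued logic the tests for true and false are easy, and only the test for the middle value is hard.

## 4 Hypothesis Testing without a Truth Lattice

In a bilattice logic, the single valuation $\mathcal O$ carries at least as much knowledge as any other. We now show that a weaker resource can replace it: a symmetric way of pooling several valuations into one.

### 4.1 Pooling valuations

Fix a finite logic, any value $u_0$, a set $D\subseteq A^2$, and a prime $p>|A|$. Say that $J$ *passes* $B$ if $(B[u_0],J(B))\in D$. The problem $\mathrm{Pass}(D)$ asks whether some valuation passes every formula in a given finite set.

**Definition 6.** A *pooling operation* for $D$ is a cyclic operation $w:A^p\to A$ with the following property. Whenever $J_1,\dots,J_p$ pass a formula, so does the valuation $w(J_1,\dots,J_p)$, defined atom by atom.

The operation need not be definable, and it need not commute with the connectives. So it need not be a polymorphism of their graphs, and (C1) does not apply directly. We get around this by giving each subformula a set of values.

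**Lemma 3.** *If $D$ has a pooling operation, then $\mathrm{Pass}(D)$ is in P. Otherwise it is NP-complete. The existence of a pooling operation is decidable.*

*Proof.* For a cyclic $w$, let $W\subseteq A^{p+2}$ be the closure, under the connectives applied coordinatewise, of all tuples
$$(u_0,x_1,\dots,x_p,w(x_1,\dots,x_p))\qquad\text{and}\qquad(a,\dots,a).$$
Its members are exactly the tuples
$$\big(B[u_0],\,J_1(B),\dots,J_p(B),\,w(J_1,\dots,J_p)(B)\big).$$
So $w$ is a pooling operation exactly when
$$(\tau,z_1,\dots,z_p,z)\in W\ \text{ and }\ (\tau,z_j)\in D\text{ for all }j\quad\Longrightarrow\quad(\tau,z)\in D. \tag{3}$$
This is decidable.

*Hardness.* Suppose that there is no pooling operation. For each of the finitely many cyclic $w$ of arity $p$, choose a formula on which it fails. The valuations passing this formula form a relation on $A$ that $w$ does not preserve. By (C2), these finitely many relations have an NP-complete constraint satisfaction problem.

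Each constraint is expressed by substituting atoms for atoms in one of the chosen formulas, which does not change its value at $u_0$. This is a reduction to $\mathrm{Pass}(D)$. Membership in NP is clear.

*The algorithm.* Let $w$ be a pooling operation. Define a structure $\mathbb S$ on the pairs $(\tau,Z)$ with $\tau\in A$ and $Z\subseteq A$. It has the following relations:

1. the set of pairs $(u_0,Z)$ with $Z\neq\emptyset$;
2. for each value $a$, the set of pairs $(a,Z)$ with $a\in Z$;
3. for each connective $\kappa$ and values $\tau_1,\dots,\tau_k$, the set of tuples
$$\big((\tau_1,Z_1),\dots,(\tau_k,Z_k),(\kappa(\tau_1,\dots,\tau_k),Z)\big)$$
with $\kappa(Z_1\times\dots\times Z_k)\subseteq Z$;
4. for each $\tau$, the set of pairs $(\tau,Z)$ with $\{\tau\}\times Z\subseteq D$.

Given a set of formulas, introduce one variable for each distinct subformula $E$, whose first component is to be $E[u_0]$. Impose relation 1 at atoms, relation 2 at values, relation 3 at compound subformulas, and relation 4 at the given formulas.

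A valuation $J$ passing all the formulas gives the solution $E\mapsto(E[u_0],\{J(E)\})$. Conversely, take a solution with sets $Z_E$, and choose $J(X)\in Z_X$ for each atom. By induction, $J(E)\in Z_E$ for every subformula. So $J$ passes all the formulas.

By (C1), it remains to find a cyclic polymorphism of $\mathbb S$. Put
$$\hat w\big((\tau,Z_1),\dots,(\tau,Z_p)\big)=\big(\tau,\ \{z:(\tau,z_1,\dots,z_p,z)\in W\text{ for some }z_j\in Z_j\}\big).$$
If the first components are not all equal, let $\hat w$ return $(u_0,\emptyset)$.

The generating set of $W$ is invariant under rotation of the $p$ middle coordinates, hence so is $W$. Thus $\hat w$ is cyclic. It preserves relations 1 and 2 because of the two kinds of generators, and relation 4 by (3).

For relation 3, take $p$ of its tuples, the $j$-th having sets $Z^j_1,\dots,Z^j_k,Z^j$. For $i\le k$, let $y_i$ belong to the set that $\hat w$ produces in position $i$. There is a tuple $(\tau_i,z_i^1,\dots,z_i^p,y_i)\in W$ with $z_i^j\in Z_i^j$. Apply $\kappa$ to these $k$ tuples. The result lies in $W$, and its $j$-th middle coordinate lies in $Z^j$. So $\kappa(y_1,\dots,y_k)$ belongs to the set that $\hat w$ produces in the last position, as required. ∎

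### 4.2 Consensus logics

Let $L$ be a consensus logic, take $u_0=\mathcal U$, and fix a value $\alpha$. Call $B$ *$\alpha$-based* if $B[\mathcal U]=\alpha$. All values of such a formula are at least $\alpha$ in the knowledge ordering. Its *profile* is
$$\Pi(B)=\{b>_k\alpha:\ J(B)\ge_k b\text{ for some }J\}.$$
Thus $B\equiv\alpha$ exactly when $B$ is $\alpha$-based and has an empty profile.

Call $b$ *critical* if it belongs to a profile that is minimal among the nonempty profiles. Put $D_b=\{(\alpha,z):z\ge_k b\}$.

**Theorem 2.** *Let $L$ be a consensus logic and $\alpha$ a value. If $D_b$ has a pooling operation for every critical $b$, then $\mathrm{Test}_\alpha(L)$ is in P. Otherwise it is coNP-complete. The condition is decidable from the truth tables.*

*Proof.* If $B$ and $E$ are $\alpha$-based and have no common atom, then $B\otimes E$ is $\alpha$-based and
$$\Pi(B\otimes E)=\Pi(B)\cap\Pi(E). \tag{4}$$

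Every nonempty profile contains a critical value. Whether $b\in\Pi(B)$ is an instance of $\mathrm{Pass}(D_b)$. So Lemma 3 gives the first claim.

Now suppose that $D_b$ has no pooling operation, and that $b$ lies in a minimal nonempty profile $\Pi(E)$. Take an instance $B_1,\dots,B_m$ of $\mathrm{Pass}(D_b)$. We may assume that all $B_i$ are $\alpha$-based, since otherwise the answer is no. Put $B=B_1\otimes\dots\otimes B_m$. The instance is positive exactly when $b\in\Pi(B)$.

Rename the atoms of $E$ apart from those of $B$. By (4) and minimality, $\Pi(B\otimes E)$ is either empty or equal to $\Pi(E)$. Hence $b\in\Pi(B)$ exactly when $B\otimes E\not\equiv\alpha$. Lemma 3 gives coNP-hardness, and membership in coNP is clear.

It remains to compute the critical values. The pairs $(B[\mathcal U],J(B))$ form the closure of the pairs $(\mathcal U,x)$ and $(a,a)$. So we can determine which values lie in some profile.

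For such values, write $b\preceq b'$ if every profile containing $b$ contains $b'$. By (4), the set $\{b':b\preceq b'\}$ is the least profile containing $b$. So $b$ is critical exactly when $b\preceq b'$ always implies $b'\preceq b$.

We claim that $b\preceq b'$ exactly when some map $h:A\to A$ satisfies
$$J(B)\ge_k b\ \Longrightarrow\ (h\circ J)(B)\ge_k b'\qquad\text{for all }J\text{ and all }\alpha\text{-based }B. \tag{5}$$
Sufficiency is clear. Conversely, suppose that each $h$ has a counterexample $B_h,J_h$. Rename every atom $X$ of $B_h$ as $X_{J_h(X)}$, and let $B$ be the consensus of all the resulting formulas. The valuation $X_a\mapsto a$ shows that $b\in\Pi(B)$. Every valuation has the form $X_a\mapsto h(a)$ for some $h$, and then $B_h$ is not at least $b'$. So $b'\notin\Pi(B)$, which proves the claim.

Condition (5) is decided by closing the triples $(\mathcal U,x,h(x))$ and $(a,a,a)$ under the connectives. ∎

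The use of (C1) is unavoidable in the following sense. Similar encodings are known for equation solving [13].

**Proposition 2.** *For every finite structure $\mathbb S$ there are a consensus logic $L$ and a value $\alpha\ne\mathcal U$ such that $\mathrm{CSP}(\mathbb S)$ is polynomially equivalent to the complement of $\mathrm{Test}_\alpha(L)$.*

*Proof.* We may assume that $\mathbb S$ is a core, with domain $S$. Add three values $\mathcal U,\alpha,\beta$. Put $\mathcal U$ below everything and $\alpha$ below $\beta$, with no other strict comparisons.

The connectives are the meet $\otimes$ and, for each relation $Q$ of $\mathbb S$, an operation $\hat Q$ with value $\beta$ on $Q$ and $\alpha$ elsewhere. These operations are monotone, because the tuples of $Q$ are maximal. An instance of $\mathrm{CSP}(\mathbb S)$ is solvable exactly when the consensus of the corresponding formulas $\hat Q(X_1,\dots,X_k)$ is not constantly $\alpha$.

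Conversely, an $\alpha$-based formula is a consensus of values $\alpha,\beta$ and of formulas $\hat Q(E_1,\dots,E_k)$. An argument $E_j$ has value $s\in S$ exactly when it is a consensus of atoms and values that all evaluate to $s$. So the condition that the formula has value $\beta$ is either visibly impossible, or a conjunction of constraints, equalities and assignments of constants. For a core, such conjunctions reduce to $\mathrm{CSP}(\mathbb S)$ [5]. ∎

**Example 4.** Let $\mathbb S$ have the relations $x+y+z=0$, $x=0$ and $x=1$ over the two-element field. In the resulting logic, Gaussian elimination decides $\mathrm{Test}_\alpha$. Test sets nevertheless have at least $2^n$ members, since each Boolean valuation is the only one on which some formula differs from $\alpha$. By Theorem 1, this combination is impossible for $\mathrm{Test}(L)$ in a finite lattice logic unless P = NP.

### 4.3 Simple logics

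We use the following consequence of tame congruence theory [11, Theorems 2.8 and 2.11, Chapters 4 and 5]. A finite simple logic with at least two values satisfies one of two alternatives.

- It is *abelian*: for every formula and all tuples of values, $B(\bar a,\bar c)=B(\bar a,\bar d)$ implies $B(\bar b,\bar c)=B(\bar b,\bar d)$.
- There are two values $0,1$ with the following properties. Some definable $e:A\to\{0,1\}$ fixes both. Boolean conjunction on $\{0,1\}$ is the restriction of a definable operation. Definable maps into $\{0,1\}$ separate values. The graph on $A$ with edges $\{g(0),g(1)\}$, for $g$ unary and definable, is connected.

**Theorem 3.** *If $L$ is finite and simple, then $\mathrm{Test}(L)$ is in P or is coNP-complete.*

*Proof.* Assume $|A|\geq2$, and fix a valuation $J_0$.

In the abelian case, suppose that no change of a single atom in $J_0$ changes the value of $B$. Then no change of a single atom in any valuation does so, and $B$ is constant. So linearly many evaluations decide the test.

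In the other case, $B\equiv\alpha$ exactly when $\chi(B)\equiv\chi(\alpha)$ for each of the finitely many definable maps $\chi:A\to\{0,1\}$. It therefore suffices to show that each of the special cases "$e(B)\equiv0$" and "$e(B)\equiv1$" is in P or is coNP-complete.

The first is equivalent to the complement of $\mathrm{Pass}(A\times e^{-1}(1))$. Indeed, formulas $B_1,\dots,B_m$ can be combined into the conjunction of the $e(B_i)$. A balanced arrangement of the conjunctions keeps the size polynomial. So Lemma 3 applies. If disjunction on $\{0,1\}$ is definable, the same argument handles the second problem.

Suppose that disjunction is not definable. Then no definable binary operation on $\{0,1\}$ takes the value $0$ exactly once. Such an operation would either be disjunction, or be non-monotone. In the latter case it would yield negation, and hence disjunction.

Assume that $e(B)$ equals $1$ at $J_0$ and at all valuations differing from $J_0$ in one atom. We show that it equals $1$ at every $J$, by induction on the sum over all atoms $X$ of the graph distance from $J(X)$ to $J_0(X)$.

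If $J$ differs from $J_0$ in at least two atoms, choose two of them. Move the first, the second, or both one edge closer to $J_0$. The three resulting valuations give $1$, by induction. Together with $J$, they give the truth table of a definable binary operation on $\{0,1\}$. So $J$ gives $1$ as well. The second problem is therefore in P. ∎

## 5 Hypothesis Founded Semantics

**Theorem 4.** *Let $L$ be a finite logic that is a lattice logic, a consensus logic or simple. In the tractable cases of Theorems 1–3, taken over all values $\alpha$, soundness, supports and the hypothesis founded semantics are computable in polynomial time. In the remaining cases, all three tasks are coNP-hard.*

*For a finite lattice logic satisfying the conditions of Theorem 1, supports are computable in linear time and the semantics in quadratic time.*

*Proof.* As in [16], compute the support by starting from the part of $H$ compatible with the facts, and deleting atoms that fail their test until none does. A test that succeeds under an interpretation succeeds under its extensions. So no atom of a sound restriction is ever deleted, and the result is the support.

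This uses polynomially many tests. Each round of the semantics before stabilization defines a new atom, so the semantics also uses polynomially many tests.

For hardness, take the single clause $Z\leftarrow B$ with $Z$ a new atom, no facts, and the hypothesis $Z\mapsto\alpha$. Each of the following is equivalent to $B\equiv\alpha$: the hypothesis is sound; its support is nonempty; the semantics gives $Z$ the value $\alpha$.

For the last claim, maintain the interval of each subformula during the deletions. By Theorem 1(c), an assumed head $X$ fails exactly when the interval of $B_X$ is not $\{H(X)\}$. Deletions only enlarge intervals, so each interval changes at most $|A|$ times. Propagating the changes takes linear time in total. The assignments obtained directly from the clauses also take linear time, and there are linearly many rounds. ∎

## 6 Concluding remarks

For finite and real-valued lattice logics, we have proved a converse to the testing lemma of [16]. Unless the test is coNP-hard, the logic is a subdirect product of bilattice logics, and that lemma, applied in each factor, decides the test. In consensus logics, pooling operations can take the place of the overdefined value, and they determine the complexity.

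Some restriction on infinite lattices is necessary. Take the free ortholattice on countably many generators, with values written as terms. The test is then the word problem, which is in P [10]. Yet $X\wedge\neg Y$ is not constant, although it has a single value under all uniform valuations.

We leave open the finite logics outside our three classes. Among them are the solvable groups that are not simple, where the test is identity checking. To our knowledge that problem is not fully classified, and there is evidence of intermediate complexity [14].
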